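# Global minimizers of composite quantile regression with negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract** The variance-minimizing weights of weighted composite quantile regression (WCQR) can be negative, and the WCQR loss then has no minimum. Profiling out the intercepts leaves a nonconvex loss for the slope, and we ask whether its global minimizer is consistent. We work in fixed dimension, with covariates of finite nonsingular covariance and independent errors whose density has finite Fisher information and is positive exactly on an interval. For every design and every $K\ge2$ quantile levels, some unimodal error density makes the optimally weighted estimator inconsistent. In contrast, with equally spaced levels, the estimator is consistent for every such density and all sufficiently large $K$ if and only if the covariates satisfy $P(|x|>s)=O(s^{-4})$. Under this condition, all sufficiently efficient weights identify the slope globally, and the global minimizer with estimated weights and slowly growing $K$ attains the information bound. No moment of the errors is required.

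**Keywords** Bahadur representation · Global identification · Nonconvex loss · Rank regression · Weighted composite quantile regression

## 1 Introduction

Composite quantile regression (CQR; Zou and Yuan 2008) estimates a regression slope by pooling the check losses of several quantile levels. Weighting the levels improves its efficiency (Koenker 1984; Jiang et al. 2012). Unless the error density is log-concave, however, the optimal weights can be negative. This raises three difficulties. The loss is unbounded below in the intercepts. It remains nonconvex after the intercepts are removed. Finally, the weights come from a variance calculation at the true slope, which says nothing about the loss elsewhere.

The multi-round algorithm of Di and Wang (2022), which extends Chen et al. (2019) and permits negative weights, suggests a way around the first difficulty. It updates each intercept without the weights and uses them only for the slope. Apart from smoothing, it therefore seeks a stationary point of a profiled loss. The algorithm starts from a consistent estimator and is compared with a central estimator defined by global minimization. It is natural to ask whether the global minimizer of the profiled loss estimates the slope at all.

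Earlier work avoids this question through convexity or localization. Jaeckel (1972) required monotone rank scores. Bradic et al. (2011) restricted the weights to be nonnegative or took one Newton step from a consistent estimator. Feng et al. (2024) found the best convex loss, and one-step adaptive estimation goes back to Bickel (1982). The closest work is Tu et al. (2026), who connected signed weights with nonmonotone rank scores. They proved asymptotic normality of a stationary point near the truth, for sub-Gaussian covariates of possibly growing dimension and errors with bounded $(\log f)''$. To our knowledge, the global question has remained open.

We assume throughout that the dimension is fixed, the covariates have finite nonsingular covariance, and the errors are independent of the covariates with a regular density, as in (C1) below. Our contributions are as follows.

(1) We show that the efficient rank score, which is the limit of the optimal weights, makes the true slope the unique global minimizer of the population loss. Neither symmetry nor unimodality is needed. The corresponding statement is false for every finite $K\ge2$.

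(2) We determine when sufficiently many equally spaced levels restore consistency for every error density. This happens exactly when $P(|x|>s)=O(s^{-4})$. The same condition is necessary and sufficient for high local efficiency to imply global identification. For Gaussian covariates and errors of finite entropy, we give an explicit efficiency threshold.

(3) Under this tail condition, we expand the sample loss uniformly over all slopes and quantile levels. With weights estimated from $n$ observations, $K\to\infty$ and $K=o(n^{1/9})$, the unrestricted global minimizer is efficient and the drop in the loss has a chi-squared limit.

Section 2 defines the estimator and studies identification. Section 3 gives the sampling theory. Section 4 contains examples and Section 5 a discussion. All proofs are in the Supplementary Material below.

## 2 Profiled WCQR estimation

### 2.1 The profiled loss

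Consider independent and identically distributed observations from
$$y_i=x_i^T\beta_0+\epsilon_i,\qquad i=1,\dots,N,$$
where $x_i\in\mathbb R^p$ is independent of $\epsilon_i$. The errors have density $f$, distribution function $F$ and quantile function $Q$. Let $\rho_\tau(w)=w(\tau-1\{w<0\})$. For levels $0<\tau_1<\dots<\tau_K<1$, the WCQR loss is
$$\sum_{k=1}^K\frac{\omega_k}N\sum_{i=1}^N\rho_{\tau_k}(y_i-b_k-x_i^T\beta).$$
If $\omega_k<0$, it tends to $-\infty$ as $|b_k|\to\infty$. We therefore put
$$\ell(\beta,\tau)=\min_b\frac1N\sum_{i=1}^N\rho_\tau(y_i-b-x_i^T\beta),\qquad L_\omega(\beta)=\sum_{k=1}^K\omega_k\ell(\beta,\tau_k).\tag{1}$$
The *profiled WCQR estimator* $\hat\beta$ is any minimizer of $L_\omega$ over $\mathbb R^p$. For nonnegative weights it is the usual estimator. We also allow $\omega$ to be a finite signed measure on $(0,1)$, replacing sums by integrals, and write $|\omega|_1$ for its total variation. Since (1) is unchanged by translating the covariates, we take $Ex=0$.

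### 2.2 Weights as functions

Let $\mathcal H$ be the Hilbert space of absolutely continuous functions on $[0,1]$ that vanish at both ends and have a square-integrable derivative. Its inner product is $\langle G_1,G_2\rangle=\int G_1'G_2'$ and its norm is $\|\cdot\|$. The function $\Lambda_\tau(u)=\min(u,\tau)-u\tau$ satisfies $\langle\Lambda_\tau,G\rangle=G(\tau)$. Put $G_\omega=\sum_k\omega_k\Lambda_{\tau_k}$.

If $\hat F_\beta$ is the empirical distribution function of the residuals, then $L_\omega(\beta)=\int G_\omega(\hat F_\beta(z))\,dz$. This is Jaeckel's dispersion with score $-G_\omega'$; see also Tu et al. (2026). When $G_\omega\ge0$, the loss is nonnegative and piecewise linear, so it attains its minimum.

Let $g=f\circ Q$ be the density-quantile function (Parzen 1979). The optimal weights are
$$\omega_{opt}=\Omega^{-1}(g(\tau_1),\dots,g(\tau_K))^T,\qquad \Omega_{kl}=\Lambda_{\tau_k}(\tau_l).$$
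Thus $G_{\omega_{opt}}$ is the linear interpolant $g_K$ of $g$ at $0,\tau_1,\dots,\tau_K,1$. A weight is negative where the slope of $g_K$ increases. For $G\ne0$, define
$$r(G)=\frac{\langle G,g\rangle}{\|G\|\,\|g\|}.$$
Then $r(G)^2$ is the usual asymptotic efficiency of the score $-G'$.

### 2.3 Identification theory

We use the following conditions.

**(C1)** $f$ is absolutely continuous on $\mathbb R$, the set $\{f>0\}$ is an interval, and $I=\int f'^2/f<\infty$.

**(C2)** $\Sigma=\operatorname{Cov}(x)$ exists and is positive definite.

**(C3)** $\sup_{s>0}s^4P(|x|>s)<\infty$.

Condition (C1) allows skewness, several modes and arbitrarily heavy tails. It implies that $f$ is bounded, $g\in\mathcal H$, $g>0$ on $(0,1)$ and $\|g\|^2=I$. Condition (C3) is slightly weaker than a finite fourth moment.

Let $Y_\delta=\epsilon-x^T\delta$, with density $f_\delta$, distribution function $F_\delta$ and quantile function $Q_\delta$. The excess check risk at $\beta_0+\delta$ is
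$$R_\delta(\tau)=\min_bE\{\rho_\tau(Y_\delta-b)-\rho_\tau(\epsilon-Q(\tau))\}.$$
It is nonnegative by Jensen's inequality. Put $q(\delta)=\min(|\delta|^2,|\delta|)$.

**Proposition 1** *Under (C1) and (C2), $R_\delta\in\mathcal H$, and every $G\in\mathcal H$ satisfies*
$$\Delta_G(\delta):=\langle G,R_\delta\rangle=\int\{G(F_\delta(z))-G(F(z))\}\,dz.\tag{2}$$
*For fixed $\omega$, $L_\omega(\beta_0+\delta)-L_\omega(\beta_0)\to\Delta_{G_\omega}(\delta)$ almost surely. If this limit is negative for some $\delta$, then almost surely a fixed neighborhood of $\beta_0$ contains no minimizer of $L_\omega$ for all large $N$.*

We call $G$ *identifying* if $\Delta_G(\delta)>0$ for all $\delta\neq0$, and *strongly identifying* if $\Delta_G\ge cq$ for some $c>0$. We call it *misleading* if $\Delta_G(\delta)<0$ for some $\delta$.

**Proposition 2** *Under (C1)–(C3), there is a constant $C$ with $\|R_\delta\|\le Cq(\delta)$ for all $\delta$. For every $G\in\mathcal H$,*
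$$\Delta_G(\delta)=\tfrac12\langle G,g\rangle\,\delta^T\Sigma\delta+o(|\delta|^2)\quad\text{as }\delta\to0.\tag{3}$$

The norm $\|R_\delta\|$ is the quadratic Wasserstein distance between $Y_\delta$ and $\epsilon$. The obvious coupling bounds it by $C|\delta|$. Our results depend on the improvement to $C|\delta|^2$.

**Theorem 1** *Assume (C1) and (C2). Every nonzero $G\in\mathcal H$ of the form $G=\varphi\circ g$, with $\varphi$ nondecreasing, is identifying. It is strongly identifying if also (C3) holds, $G>0$ on $(0,1)$ and $r(G)>0$. If the differential entropy $H(\epsilon)$ is finite, then*
$$\Delta_g(\delta)\ge e^{H(Y_\delta)-H(\epsilon)}-1.\tag{4}$$

**Remark 1** The case $G=g$ is a rank analogue of the information inequality for likelihoods. Theorem 1 also covers $g_K$ for every $K$ when the levels are symmetric and $f$ is symmetric and strictly unimodal. In that case $g_K$ is a nondecreasing function of $g$.

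The next result shows that unimodality alone is not enough.

**Theorem 2** *Let $x$ satisfy (C2).*

*(a) For any $K\ge2$ and any levels, there is a positive unimodal density with exponential tails, satisfying (C1), for which $g_K$ is misleading.*

*(b) For any $r_0<1$, there are a density satisfying (C1) and finitely many weights such that $G_\omega$ is misleading and $r(G_\omega)>r_0$.*

Our main result fixes the density first.

**Theorem 3** *Let $x$ satisfy (C2). The following are equivalent.*

*(i) Condition (C3) holds.*

*(ii) For every $f$ satisfying (C1), there is $r_0<1$ such that every $G\in\mathcal H$ with $r(G)>r_0$ is strongly identifying.*

*(iii) For every $f$ satisfying (C1), the function $g_K$ with levels $\tau_k=k/(K+1)$ is identifying for all sufficiently large $K$.*

*If (C3) fails, some $f$ satisfying (C1) makes $g_K$ at these levels misleading for infinitely many $K$.*

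**Remark 2** By Proposition 1 and Theorem 5 below, the equivalence remains true if (iii) instead asks that the optimally weighted $\hat\beta$ be consistent for each sufficiently large fixed $K$. By Theorem 2, neither $r_0$ nor the required $K$ can be chosen uniformly in $f$.

**Theorem 4** *Assume (C1) and (C2), with $x$ Gaussian and $H(\epsilon)<\infty$. Let $\nu=e^{2H(\epsilon)}/(2\pi e)$. Then $G\in\mathcal H$ is strongly identifying whenever*
$$r(G)>\{1-(\nu I)^{-2}\}^{1/2}.\tag{5}$$

**Remark 3** Stam's inequality gives $\nu I\ge1$. For normal errors $\nu I=1$, so (5) becomes $r(G)>0$, which is also necessary by (3). We do not claim that (5) is sharp for other errors.

## 3 Profiled WCQR estimation with estimated weights

Put $S_G=-N^{-1}\sum_ix_iG'(F(\epsilon_i))$, with $\Lambda_\tau'(u)=1\{u\le\tau\}-\tau$. For fixed $G$, it has mean zero and covariance $\|G\|^2\Sigma/N$.

**Proposition 3** *Under (C1)–(C3),*
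$$\sup_{0<\tau<1,\ \delta\ne0}\frac{|\ell(\beta_0+\delta,\tau)-\ell(\beta_0,\tau)-R_\delta(\tau)+\delta^TS_{\Lambda_\tau}|}{q(\delta)+|\delta|N^{-1/2}}=O_P\big(N^{-1/8}\sqrt{\log N}\big).$$

We allow weights $\hat\omega$ that depend on $N$ and on the data.

**(C4)** $|\hat\omega|_1=o_P(N^{1/8}/\sqrt{\log N})$, and some fixed strongly identifying $G$ satisfies $\|G_{\hat\omega}-G\|=o_P(1)$ and $S_{G_{\hat\omega}}-S_G=o_P(N^{-1/2})$.

For nonrandom weights the last requirement follows from the preceding one. Any fixed $\omega$ with $G_\omega$ strongly identifying satisfies (C4).

**Theorem 5** *Under (C1)–(C4), $L_{\hat\omega}$ attains its minimum with probability tending to one, and any global minimizer satisfies*
$$\hat\beta-\beta_0=\langle G,g\rangle^{-1}\Sigma^{-1}S_G+o_P(N^{-1/2}).$$
*Moreover,*
$$\sqrt N(\hat\beta-\beta_0)\Rightarrow\mathcal N\big(0,\{r(G)^2I\,\Sigma\}^{-1}\big),\qquad 2N\{L_{\hat\omega}(\beta_0)-L_{\hat\omega}(\hat\beta)\}\Rightarrow\frac{\|G\|^2}{\langle G,g\rangle}\chi^2_p.$$
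*For each $A>0$, the set $\{\beta:L_{\hat\omega}(\beta)\le L_{\hat\omega}(\hat\beta)+A/N\}$ has diameter $O_P(N^{-1/2})$.*

The weights can be learned from the first $n\le N$ observations, for example those on one machine. Take $\tau_k=k/(K+1)$.

S1: On this batch, compute a $\sqrt n$-consistent slope $\tilde\beta$, such as ordinary CQR. Let $\tilde F$ be the empirical distribution function of its $n$ residuals, with quantiles $\tilde b_k$ at the levels $\tau_k$.

S2: With $h=n^{-1/3}$, put $\hat f_k=\{\tilde F(\tilde b_k+h)-\tilde F(\tilde b_k-h)\}/(2h)$ and $\hat\omega=\Omega^{-1}(\hat f_1,\dots,\hat f_K)^T$.

S3: Minimize $L_{\hat\omega}$, based on all $N$ observations, over $\mathbb R^p$.

**Theorem 6** *Assume (C1)–(C3), $K\to\infty$ and $K=o(n^{1/9})$. Then these weights satisfy (C4) with $G=g$. Hence*
$$\sqrt N(\hat\beta-\beta_0)\Rightarrow\mathcal N\big(0,(I\Sigma)^{-1}\big),\qquad 2N\{L_{\hat\omega}(\beta_0)-L_{\hat\omega}(\hat\beta)\}\Rightarrow\chi_p^2.$$

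**Remark 4** The covariance $(I\Sigma)^{-1}$ is the information bound when $f$ is known up to location. Inverting the second limit gives a confidence region of diameter $O_P(N^{-1/2})$. A local theory could not exclude distant components of this region.

## 4 Examples

Table 1 gives values calculated from the formulas above, with $K=5$ and $\tau_k=k/6$. For the three laws, $I$ equals $3/5$, $1/2$ and $2/15$, and $\nu I$ equals $3e^5/(80\pi)$, $4\pi/e$ and $e^5/(15\pi)$.

**Table 1** Optimal weights, their efficiency, and the efficiency threshold of Theorem 4

| Errors | $g(u)$ | $\omega_{opt}$ | $r(g_5)^2$ | $1-(\nu I)^{-2}$ |
|---|---|---|---|---|
| $t(2)$ | $\{2u(1-u)\}^{3/2}$ | $(-0.021,0.556,0.687,0.556,-0.021)$ | 0.944 | 0.681 |
| Cauchy | $\sin^2(\pi u)/\pi$ | $\frac3{2\pi}(-1,1,2,1,-1)$ | 0.912 | 0.953 |
| Skewed | $u(1-u)^2$ | $\frac16(3,2,1,0,-1)$ | 0.932 | 0.899 |

The first row is a simulation setting of Di and Wang (2022), so negative optimal weights already occur there. Remark 1 gives strong identification in the first two rows for every design satisfying (C2) and (C3). The third law has an exponential left tail and an infinite mean. Theorem 4 covers it for Gaussian designs.

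## 5 Discussion

In fixed dimension and under (C1)–(C3), negative weights do not harm global consistency once their efficiency is high enough. The required efficiency depends on the error law, and the tail condition cannot be weakened. These results concern global minimizers of the unsmoothed loss. They do not exclude other stationary points or provide a fast global search. Finding the basins of attraction of the multi-round iteration and allowing $p$ to grow are natural further problems.

## Supplementary Material: proofs

The letters $c,C$ denote positive constants that may change from line to line. For random variables $V,W$ with $E(W-V)^2<\infty$ and for $G\in\mathcal H$, put
$$D_G(V,W)=\int\{G(F_W(z))-G(F_V(z))\}\,dz.$$

**Lemma 1** *(a) The integral converges absolutely, $D_G(V,W)=-\int_0^1G'(Q_W-Q_V)$, and $\int_0^1(Q_W-Q_V)^2\le E(W-V)^2$.*

*(b) $D_{\Lambda_\tau}(V,W)=\min_bE\{\rho_\tau(W-b)-\rho_\tau(V-Q_V(\tau))\}$.*

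*(c) If $V_j\Rightarrow V$, $W_j\Rightarrow W$, $E(W_j-V_j)^2$ is bounded and $\|G_j-G\|\to0$, then $D_{G_j}(V_j,W_j)\to D_G(V,W)$.*

*Proof* (a) The inequality is the optimality of the monotone coupling. It extends to variables without moments by clipping and Fatou's lemma. Now write
$$G(F_W(z))-G(F_V(z))=\int_0^1G'(u)\,[1\{Q_W(u)\le z\}-1\{Q_V(u)\le z\}]\,du$$
and apply Fubini's theorem.

(b) We have $\rho_\tau(w-b)=\int[(1-\tau)1\{w\le z<b\}+\tau1\{b\le z<w\}]\,dz$. The integrands for $(W,b)$ and $(V,b')$ differ on a set of length at most $|W-V|+|b-b'|$, so Fubini's theorem applies to their difference. The expected integrand for $(W,b)$ is at least $\Lambda_\tau(F_W(z))$, with equality when $b=Q_W(\tau)$.

(c) The functions $Q_{W_j}-Q_{V_j}$ converge almost everywhere and are bounded in $L_2$. Hence they converge weakly in $L_2$, and (a) applies. ∎

### Proof of Proposition 1

The calculation in Lemma 1(a), applied to the identity function, gives $\int_0^1(Q_\delta-Q)=E(Y_\delta-\epsilon)=0$. Parts (a) and (b) then give $R_\delta(\tau)=\int_\tau^1(Q_\delta-Q)$. Thus $R_\delta\in\mathcal H$ and $\Delta_G(\delta)=D_G(\epsilon,Y_\delta)$. Part (c), applied to the empirical laws, gives the almost sure limit. The last claim follows because $L_\omega$ is Lipschitz with constant $|\omega|_1N^{-1}\sum_i|x_i|$. ∎

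### Proof of Proposition 2

Put $v_\delta(z)=E(x\mid Y_\delta=z)$ and
$$m_\delta(u)=E[x1\{F_\delta(Y_\delta)>u\}]=\int_u^1v_\delta(Q_\delta(w))\,dw.$$
The coordinates of $m_\delta$ belong to $\mathcal H$. The map $\delta\mapsto R_\delta(\tau)$ is convex. The check-loss subgradient $1\{Y_\delta>Q_\delta(\tau)\}+\tau-1$ has mean zero, so $-m_\delta(\tau)$ is a subgradient of this map. Hence
$$R_\delta(\tau)=-\int_0^1\delta^Tm_{t\delta}(\tau)\,dt.\tag{6}$$
Pairing (6) with finite combinations of the $\Lambda_\tau$, which are dense in $\mathcal H$, gives
$$\|R_\delta\|\le\int_0^1\big[E\{\delta^Tv_{t\delta}(Y_{t\delta})\}^2\big]^{1/2}dt.\tag{7}$$
The norm bound will therefore follow from
$$E|v_\delta(Y_\delta)|^2\le C\min(|\delta|^2,1).\tag{8}$$

The bound by a constant is Jensen's inequality. For the other bound we use a maximal-function splitting in the manner of Hedberg (1972). Choose $\kappa$ with $P(|x|>s)\le\kappa^4/s^4$, and let $X=\max(|x|,2\kappa)$. Then $E[X^31\{X>s\}]\le C/s$ for all $s>0$. Let $\psi=\sqrt f$ and
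$$M(z)=\sup_{a>0}\frac1a\int_{z-a}^{z+a}|\psi'|.$$
The Hardy–Littlewood inequality gives $\int M^2\le C\int\psi'^2=CI/4$.

Fix $z$, and put
$$\psi_0=\min_{|w|\le2\kappa|\delta|}\psi(z+w),\qquad A=\psi(z+x^T\delta)-\psi_0.$$
Since $f_\delta(z)=E\psi^2(z+x^T\delta)$ and $P(|x|\le2\kappa)\ge1/2$,
$$\psi_0^2\le2f_\delta(z),\qquad EA^2\le3f_\delta(z),\qquad |A|\le M(z)|\delta|X.$$
Because $Ex=0$, we have $f_\delta v_\delta=E\{x(A^2+2\psi_0A)\}$ at $z$. Splitting the first term at $X=s$ yields
$$f_\delta|v_\delta|\le3sf_\delta+CM^2|\delta|^2/s+CM|\delta|\sqrt{f_\delta}.$$
Minimizing over $s$ gives $f_\delta|v_\delta|^2\le CM^2|\delta|^2$. Integration proves (8).

Finally, for fixed $\tau$ we have $Q_\delta(\tau)\to Q(\tau)$ as $\delta\to0$. Dominated convergence gives
$$m_\delta(\tau)=-E[x\{F(Q_\delta(\tau)+x^T\delta)-F(Q_\delta(\tau))\}]=-g(\tau)\Sigma\delta+o(|\delta|).$$
By (6), $2R_\delta/(\delta^T\Sigma\delta)\to g$ pointwise. These functions are bounded in $\mathcal H$, so they converge weakly. This is (3). ∎

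### Proof of Theorem 1

We use the classical bathtub principle. Note that $G\ge\varphi(0)=0$ and $G\circ F=\varphi\circ f$. Fix $\delta\ne0$ and $0<s<\max G$, and put
$$A_s=\{G\circ F>s\},\qquad B_s=\{G\circ F_\delta>s\}.$$
These sets are open, bounded and nonempty. Writing $|\cdot|$ for Lebesgue measure,
$$\int_{A_s}f=\int_{B_s}f_\delta=|\{G>s\}|.$$
Let $a=f(\sup A_s)$. Continuity of $G\circ F$ gives $\varphi(a)=s$, so $a>0$. Monotonicity of $\varphi$ and continuity of $f$ give $A_s=\{f>a\}$. Therefore
$$\begin{aligned}a(|B_s|-|A_s|)&=\int_{A_s}(f-a)-\int_{B_s}(f_\delta-a)\\&\ge\int\big[E\{f(z+x^T\delta)-a\}_+-\{Ef(z+x^T\delta)-a\}_+\big]\,dz\ \ge0.\end{aligned}$$

For all but countably many $s$, the set $\{f=a\}\subset\{G\circ F=s\}$ is null. For such $s$, equality in the last step would make $1_{A_s}(z+x^T\delta)$ almost surely constant for almost every $z$. Since $x^T\delta$ is nondegenerate, Fubini's theorem would make $A_s$ invariant, up to a null set, under a nonzero translation. This is impossible for a bounded set of positive measure. Thus, by (2),
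$$\Delta_G(\delta)=\int_0^{\max G}(|B_s|-|A_s|)\,ds>0.$$

For strong identification, note that $\Delta_G$ is continuous by Lemma 1(c), and that (3) controls small $\delta$. If $|\delta|\to\infty$ and $\delta/|\delta|\to v$, then Lemma 1(c) gives
$$\frac{\Delta_G(\delta)}{|\delta|}=D_G\Big(\frac\epsilon{|\delta|},\frac{Y_\delta}{|\delta|}\Big)\to\int G\{P(-x^Tv\le z)\}\,dz>0.$$
Compactness now gives $\Delta_G\ge cq$.

For (4), observe that $\int g\circ F=1$, that $F_\delta(Y_\delta)$ is uniform, and that $\int_0^1\log g=-H(\epsilon)$. Jensen's inequality gives
$$1+\Delta_g(\delta)\ge E\frac{g(F_\delta(Y_\delta))}{f_\delta(Y_\delta)}\ge e^{H(Y_\delta)-H(\epsilon)}.$$
This change of variables is familiar from transport proofs of the entropy power inequality (Rioul 2017). ∎

### Proof of Theorem 2

Any $g\in\mathcal H$ that is positive on $(0,1)$ defines a density satisfying (C1) through $Q'=1/g$, uniquely up to location. We construct densities in this way.

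(a) Let $Z$ be minus the first coordinate of $x$. Let $V$ be independent of $Z$, with quantile function $(u-\tau_2)_+$. Put $D_k(t)=D_{\Lambda_{\tau_k}}(V,V+tZ)$, which is nonnegative by Jensen's inequality. If $K=2$, set $\tau_3=1$ and $D_3=0$.

Taking $b=t^{2/3}$ in Lemma 1(b) and using $EZ=0$, we obtain, as $t\downarrow0$,
$$D_2(t)\le\tfrac12t^{4/3}+tE\big[|Z|1\{|V-t^{2/3}|\le t|Z|\}\big]=o(t).$$
For small $c>0$, the variable
$$\xi=1\{V=0\}\big[\tau_1/\tau_2-c\{1\{Z>0\}-P(Z>0)\}\big]$$
lies in $[0,1]$ and has mean $\tau_1$. The inequality $\rho_{\tau_1}(w)\ge(\tau_1-\xi)w$ gives $D_1(t)\ge c\tau_2tEZ_+$.

Let $T$ be the triangular function supported on $[\tau_1,\tau_3]$ with $T(\tau_2)=1$. Then $T=-a_1\Lambda_{\tau_1}+a_2\Lambda_{\tau_2}-a_3\Lambda_{\tau_3}$ with all $a_k>0$. We may therefore fix $t>0$ with $D_T(V,V+tZ)<0$.

For large $j$, let $g^j$ be piecewise linear through
$$(0,0),\ (\tfrac1j,j),\ (\tau_2-\tfrac1j,j),\ (\tau_2,j^2),\ (\tau_2+\tfrac1j,1),\ (1-\tfrac1j,1),\ (1,0).$$
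Its density is positive and unimodal, with exponential tails. Its quantile function $\int_{\tau_2}^u1/g^j$ tends to $(u-\tau_2)_+$. Also $g^j_K/j^2\to T$ in $\mathcal H$. By Lemma 1(c), $g^j_K$ is misleading for large $j$.

(b) Take $g$ and a misleading $G=g_K$ from (a), with $\Delta_G(\delta)<0$. Let $\zeta_j$ be piecewise linear sawtooth functions supported on $[1/4,3/4]$, with $0\le\zeta_j\le1/j$ and $\|\zeta_j\|\to\infty$. Let $\epsilon_j$ have density-quantile function $g+\zeta_j$, located so that $\epsilon_j\Rightarrow\epsilon$. Under this law, $r(G+\zeta_j)\to1$.

By Lemma 1(c), $D_G(\epsilon_j,\epsilon_j-x^T\delta)\to\Delta_G(\delta)$. The term $D_{\zeta_j}(\epsilon_j,\epsilon_j-x^T\delta)$ is at most $1/j$ times the interquartile range of $\epsilon_j-x^T\delta$, which is bounded. Hence the piecewise linear function $G+\zeta_j$ is misleading for large $j$. ∎

### Proof of Theorem 3

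*(i) implies (ii).* If $r(G)>0$, multiply $G$ by a positive constant so that it is the projection of $g$ on its span. Then $\|G-g\|^2=I\{1-r(G)^2\}$. Theorem 1 and Proposition 2 give
$$\Delta_G(\delta)\ge\Delta_g(\delta)-\|G-g\|\,\|R_\delta\|\ge(c-C\|G-g\|)\,q(\delta).$$

*(ii) implies (iii).* The derivative $g_K'$ consists of the averages of $g'$ over the grid intervals. Hence $\|g_K-g\|\to0$.

It remains to prove the last assertion, which also shows that (iii) implies (i). Suppose that (C3) fails. The set $\mathcal P=\{g\in\mathcal H:g>0\text{ on }(0,1)\}$ is a $G_\delta$ subset of $\mathcal H$, hence a Baire space. Let $\mathcal U_j$ consist of those $g\in\mathcal P$ for which $g_K$ is misleading for some $K\ge j$. It is open by Lemma 1(c). It suffices to show that every $\mathcal U_j$ is dense.

*Step 1: the covariate tail.* Let $\alpha_0=\sup\{\alpha:E|x|^\alpha<\infty\}\in[2,4]$. Put $\alpha=\alpha_0-0.1$ and $\alpha'=\min(\alpha_0+0.1,4)$. Then $E|x|^\alpha<\infty$, $\alpha/\alpha'>5/6$, and $s^{\alpha'}P(|x|>s)$ is unbounded. By summation over dyadic intervals, some signed coordinate $Z$ of $x$ and some sequence $s\to\infty$ satisfy
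$$s^{\alpha'}\pi_s\to\infty,\qquad \pi_s=P(s\le Z\le2s).$$
Put $t=3/s$ and choose $\delta$ with $-x^T\delta=tZ$. Along this sequence,
$$t^2=o(\pi_s^{1/2}),\qquad t^\alpha=o(\pi_s^{5/6}).\tag{9}$$

*Step 2: a nearby density with a deep valley.* Fix $g\in\mathcal P$ and $\eta>0$. Take a linear interpolant of $g$ within distance $\eta/2$, with last piece $b(1-u)$. For a small rational $a$, put $u_0=1-2a$. Replace the interpolant by $3ba(|u-u_0|/a)^{2/3}$ on $[1-3a,1-a]$ and by $3b(1-u)$ on $[1-a,1]$. This changes it by $O(\sqrt a)$ in norm, so the resulting function $g^0$ can be taken to satisfy $\|g^0-g\|\le\eta$. From now on, constants may depend on $g^0$ and $\eta$.

Let $d=1/(K+1)$ be small, with $u_0$ a grid point. Define $\tilde g=g^0$ outside $J=[u_0-d,u_0+d]$. On $J$, interpolate linearly between the endpoint values of $g^0$ and the two values
$$\tilde g(u_0)=\eta\sqrt d,\qquad \tilde g(u_0+d/2)=\gamma.$$
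Choose $\gamma\in(0,\eta\sqrt d)$ so that $\int_J1/\tilde g=1$. This is possible because the integral diverges as $\gamma\downarrow0$ and is $O(d^{1/3})$ at $\gamma=\eta\sqrt d$. For small $d$, we have $\tilde g\in\mathcal P$, $\|\tilde g-g\|\le4\eta$ and
$$\tilde g_K=g^0_K+\eta\sqrt d\,T,\tag{10}$$
where $T$ is the triangular function on $J$ with $T(u_0)=1$.

In the remaining steps, $f,F,Q,R,\Delta$ refer to the error law with $Q(u)=\int_{u_0-d}^u1/\tilde g$. Thus $Q(J)=[0,1]$.

*Step 3: the contribution of $T$.* On $[u_0+d/4,u_0+3d/4]$ we have $T\ge1/4$. On the rest of $J$ we have $\tilde g\ge cd^{2/3}$. For small $d$, therefore,
$$\int T(F(z))\,dz=\int_JT/\tilde g\ge1/5.$$

The function $1/g^0$ is integrable near $u_0$ and not integrable near $0$. Hence, uniformly in small $d$,
$$c\le F(-7)\le F(-1)\le u_0-c,\qquad F(2)\ge u_0+c.$$
In particular $f\ge c$ on $[-7,-1]$. Since $\sup|F_\delta-F|\le Ct$, the function $T\circ F_\delta$ vanishes outside $[-1,2]$ when $d$ and $t$ are small. On this interval,
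$$f_\delta(z)\ge E[f(z-tZ)1\{3\le tZ\le6\}]\ge c_1\pi_s$$
for a fixed $c_1>0$. As $\int T(F_\delta)f_\delta=d$, it follows that $\int T(F_\delta)\le d/(c_1\pi_s)$.

Choose $K$ with $u_0$ a grid point and $c_1\pi_s/20\le d\le c_1\pi_s/10$. This is possible for large $s$, and $K\to\infty$. Then $\Delta_T(\delta)\le-1/10$.

*Step 4: the contribution of $g_K^0$.* Its weights are
$$\omega_k^0=d^{-1}\{2g^0(\tau_k)-g^0(\tau_k-d)-g^0(\tau_k+d)\}.$$
Write $w_k=|\tau_k-u_0|$. Near $u_0$ we have $|\omega_k^0|\le Cd\max(w_k,d)^{-4/3}$, and the remaining weights have bounded absolute sum. Thus
$$\sum_k|\omega_k^0|\le Cd^{-1/3},\qquad\sum_k|\omega_k^0|w_k^{2/3}\le C.\tag{11}$$

For $u\notin J$ near $u_0$, the distance from $Q(u)$ to $[0,1]$ is a fixed multiple of $|u-u_0|^{1/3}-d^{1/3}$. Also $f\le\eta\sqrt d$ on $[0,1]$, and $f$ is uniformly bounded. Consequently $f(Q(\tau_k)+z)\le C(\sqrt d+w_k^{2/3}+z^2)$ for all $k$ and $z$. This gives
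$$|F(Q(\tau_k)+z)-\tau_k|\le C(\sqrt d+w_k^{2/3})|z|+C\min(|z|^3,1).$$
Take $b=Q(\tau_k)$ in the definition of $R_\delta$, and use $\min(y^4,y)\le y^\alpha$ for $y\ge0$. We obtain
$$0\le R_\delta(\tau_k)\le E\int_0^{-tZ}\{F(Q(\tau_k)+z)-\tau_k\}\,dz\le C(\sqrt d+w_k^{2/3})t^2+Ct^\alpha.$$
By (11), (9) and $d\asymp\pi_s$,
$$\Delta_{g_K^0}(\delta)\le Ct^2+Cd^{-1/3}t^\alpha=o(\sqrt d).$$

Equation (10) now gives $\Delta_{\tilde g_K}(\delta)\le o(\sqrt d)-\eta\sqrt d/10<0$. Hence $\tilde g\in\mathcal U_j$ for large $s$, which proves density. ∎

### Proof of Theorem 4

Let $\sigma^2=\delta^T\Sigma\delta$, and let $I(\cdot)$ and $\nu(\cdot)$ denote Fisher information and entropy power. We use the following inequalities (Stam 1959; Blachman 1965):
$$I(Y_\delta)^{-1}\ge I^{-1}+\sigma^2,\qquad \nu(Y_\delta)\ge\nu+\sigma^2,\qquad \nu I\ge1.$$
Gaussian integration by parts gives $\delta^Tv_{t\delta}=t\sigma^2f_{t\delta}'/f_{t\delta}$. With $\phi(a)=\sqrt{1+a}-1$, inequality (7) yields
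$$\|R_\delta\|\le\int_0^1\frac{t\sigma^2\,dt}{\sqrt{I^{-1}+t^2\sigma^2}}=I^{-1/2}\phi(I\sigma^2).$$
By (4) and concavity of $\phi$, $\Delta_g(\delta)\ge\phi(\sigma^2/\nu)\ge(\nu I)^{-1}\phi(I\sigma^2)$. Rescale $G$ as in the preceding proof. Then
$$\Delta_G(\delta)\ge\big\{(\nu I)^{-1}-\sqrt{1-r(G)^2}\big\}\phi(I\sigma^2).$$
Since $\phi(I\sigma^2)\ge cq(\delta)$, the theorem follows. ∎

### Proof of Proposition 3

Write $P_N$ for the empirical measure. We use Corollary 5.1 of Chernozhukov et al. (2014). It states that a pointwise measurable VC-type class with envelope $B$ and $\sup_\phi P\phi^2\le\sigma^2\le PB^2$ satisfies
$$E\sup_\phi|(P_N-P)\phi|\le C\Big\{\sigma\sqrt{\lambda/N}+(E\max_{i\le N}B_i^2)^{1/2}\lambda/N\Big\},\qquad\lambda=\log\{C(PB^2)^{1/2}/\sigma\},$$
where $C$ depends only on the VC characteristics.

Apply this to the coordinates of $x(1_A-1_{A'})$, where $A,A'$ are half-spaces of the form $\{Y_\delta>b\}$ with $P(A\triangle A')\le a$. Take $B=|x|+2\kappa$. Integrating the tail bound in (C3) gives
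$$E[|x|^21_{A\triangle A'}]\le2\kappa^2\sqrt a,\qquad E\max_i|x_i|^2\le2\kappa^2\sqrt N.$$
For $N^{-1/2}\le a\le2$, the expected supremum is therefore at most $Ca^{1/4}\sqrt{\log N/N}$. Dividing by $a$ and summing over $a=2^jN^{-1/2}$ gives
$$\sup_{A,A'}\frac{|(P_N-P)x(1_A-1_{A'})|}{P(A\triangle A')+N^{-1/2}}=O_P\big(N^{-1/8}\sqrt{\log N}\big).\tag{12}$$

All bounds below are uniform in $\delta$ and $\tau$. Put $w(\delta)=\min(|\delta|,1)+N^{-1/2}$. Let $\hat b$ attain $\ell(\beta_0+\delta,\tau)$, and put
$$\hat u=F_\delta(\hat b),\qquad A=\{Y_\delta>\hat b\},\qquad A'=\{\epsilon>Q(\tau)\}.$$
Because the errors have a density, almost surely no choice of $(\delta,b)$ makes more than $p+1$ residuals equal to $b$. The VC bound for half-spaces then gives $|\hat u-\tau|=O_P(N^{-1/2})$. Since $f$ is bounded,
$$P(A\triangle A')\le\min(1,C|\delta|+|\hat u-\tau|)=O_P(1)\,w(\delta).$$

By optimality of $\hat b$, there are check-loss subgradients $\xi_i$ at the residuals with $\sum_i\xi_i=0$. They equal $1_A+\tau-1$ at all but $p+1$ observations. The vector $-N^{-1}\sum_ix_i\xi_i$ is a subgradient of the convex function $\delta\mapsto\ell(\beta_0+\delta,\tau)$. Since $E(x1_{A'})=0$,
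$$\frac1N\sum_ix_i\xi_i=S_{\Lambda_\tau}+m_\delta(\hat u)+(P_N-P)x(1_A-1_{A'})+O_P(N^{-3/4}).$$
By (8) and the Cauchy–Schwarz inequality, $|m_\delta(\hat u)-m_\delta(\tau)|=O_P(N^{-1/4})w(\delta)$. Together with (12), this gives
$$\frac1N\sum_ix_i\xi_i=S_{\Lambda_\tau}+m_\delta(\tau)+O_P\big(N^{-1/8}\sqrt{\log N}\big)w(\delta).$$
Integrate along the segment from $0$ to $\delta$ and use (6). The result follows from $|\delta|w(\delta)=q(\delta)+|\delta|N^{-1/2}$. ∎

### Proof of Theorem 5

Integrate Proposition 3 against $\hat\omega$. By (C4) and Proposition 2, uniformly in $\delta\in\mathbb R^p$,
$$L_{\hat\omega}(\beta_0+\delta)-L_{\hat\omega}(\beta_0)=\Delta_G(\delta)-\delta^TS_G+o_P(1)\{q(\delta)+|\delta|N^{-1/2}\}.$$
With probability tending to one, this is at least $cq(\delta)-O_P(N^{-1/2})|\delta|$ for all $\delta$. Hence the set on which it is at most $A/N$ lies in a ball of radius $O_P(N^{-1/2})$ about zero. This proves existence, the rate and the diameter bound.

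On balls of this order, (3) reduces the expansion to
$$\tfrac12\langle G,g\rangle\,\delta^T\Sigma\delta-\delta^TS_G+o_P(1/N).$$
Strong identification and (3) imply $\langle G,g\rangle>0$. Completing the square and applying the central limit theorem to $S_G$ proves the remaining claims. ∎

### Proof of Theorem 6

The VC bound for half-spaces and the rate of $\tilde\beta$ give $\sup|\tilde F-F|=O_P(n^{-1/2})$. Hence $\max_k|F(\tilde b_k)-\tau_k|=O_P(n^{-1/2})$. Since $f$ is bounded and $|f(z)-g(\tau_k)|\le\{I|F(z)-\tau_k|\}^{1/2}$,
$$\max_k|\hat f_k-g(\tau_k)|=O_P\big(h^{1/2}+n^{-1/4}+n^{-1/2}/h\big)=O_P(n^{-1/6}).$$
The function $G_{\hat\omega}$ interpolates the $\hat f_k$, so
$$\|G_{\hat\omega}-g_K\|=O_P(Kn^{-1/6})=o_P(K^{-1/2}).$$
The weights are its changes of slope, with the sign reversed. Therefore $|\hat\omega|_1\le2(K+1)\|G_{\hat\omega}\|=o_P(N^{1/9})$.

Let $e_1,\dots,e_K$ be an orthonormal basis of the span of the $\Lambda_{\tau_k}$. Since $E\sum_k|S_{e_k}|^2=K\operatorname{tr}(\Sigma)/N$,
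$$|S_{G_{\hat\omega}}-S_{g_K}|\le\|G_{\hat\omega}-g_K\|\Big(\sum_k|S_{e_k}|^2\Big)^{1/2}=o_P(N^{-1/2}).$$
Finally, $\|g_K-g\|\to0$ gives $S_{g_K}-S_g=o_P(N^{-1/2})$, and $g$ is strongly identifying by Theorem 1. Thus (C4) holds with $G=g$, and Theorem 5 applies. ∎
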